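# The Entropy Gain of Unstable Autoregressive Sources with Singular and Discrete Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Gaussian autoregressive source whose poles $p_i$ lie outside the unit circle, the quadratic rate-distortion function (RDF) exceeds that of its stable counterpart by $\chi=\sum_i\log|p_i|$. Derpich, Müller and Østergaard explained this gap as an entropy gain. We study how far the formula extends to non-Gaussian i.i.d. innovations of finite variance, with zero initial state. It holds for every order and every distortion whenever the innovation law is not purely atomic, even if that law has no density. For first-order sources with finitely-valued innovations it fails at small distortion. We prove that the RDF is then obtained by time-sharing between that formula and lossless coding if and only if distinct innovation words of equal length lead to distinct states. No Diophantine condition is needed. For equiprobable $\pm1$ innovations this covers every rational and every transcendental pole, and shows that the RDF at small distortion is discontinuous in the pole, for instance at the golden ratio.

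## I. Introduction

In 1970, Gray [1] computed the RDF of a Gaussian autoregressive source that need not be stationary. Hashimoto and Arimoto [2] (see also [3]) made the cost of instability explicit. If $x$ has unstable poles $p_1,\dots,p_M$ and $\tilde x$ is generated by the stable filter with the same magnitude response, then

$$R_x(D)=R_{\tilde x}(D)+\chi,\qquad \chi\triangleq\sum_{i=1}^M\log|p_i|. \tag{1}$$

Derpich, Müller and Østergaard [4, Theorem 6] identified $\chi$ with the entropy gain of a non-minimum-phase filter and obtained (1) for stationary Gaussian innovations. Sahai and Mitter [5, Theorem 2.4] proved the corresponding identity for first-order sources whose i.i.d. innovations have a sufficiently regular density.

A density supplies fresh digits at every depth, and the unstable poles amplify them at rate $\chi$. Without a density it is unclear whether there are enough digits. It is also unclear whether a good encoder could describe them together with the bounded part of the source, at less than the sum of the two rates.

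The first question has a long history. Let $M=1$, and let the innovations $w_k$ take finitely many values, with entropy $H_w$. At large $D$, the question concerns the dimension of the law of $\sum_kp^{-k}w_k$, whose expected value is $\min\{1,H_w/\chi\}$. Garsia [6] found an entropy deficit at Pisot numbers. Hochman [7] proved the expected value under exponential separation, and Jordan and Rapaport [8] extended this to ergodic digits. Varjú [9] treated Bernoulli convolutions with transcendental parameter. A recent preprint [10] gives the dimension of every self-similar measure on the line. These results do not answer the second question, because conditioning on a reproduction changes the law of the digits in a way that the encoder controls.

In Section IV we prove (1), for every order, for all i.i.d. finite-variance innovations whose law is not purely atomic. In Section V we treat finite alphabets with $M=1$ and prove that

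$$R_x(D)=\inf_{0<\theta\le1}\Big\{(1-\theta)H_w+\theta\big[R_{\tilde x}(D/\theta)+\chi\big]\Big\}\quad\text{for all }D>0 \tag{2}$$

if and only if no two distinct words of equal length lead to the same state. The main step is the lower bound. It rests on a dichotomy that holds under arbitrary jointly ergodic side information. Section VI draws some consequences.

Several ideas are borrowed. The backward stationary solution is used in [5]. Expressing dimension as a difference of conditional entropies follows Feng and Hu [11]. Playing uniformity across scales against entropy hidden at fine scales is Hochman's strategy [7]. Decompositions into two-point laws appear in Varjú's work [12], and the coupling in Lemma 3 is of Mineka's type [13]. We use none of the dimension theorems above. We have not compared our argument with the proof in [10], and claim no priority for Lemma 4 or for the dimension formula with i.i.d. digits.

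The longer proofs are collected in the appendix.

### A. Notation

Logarithms are natural. We write $H$ for entropy, $h$ for differential entropy and $v_a^b=(v_a,\dots,v_b)$. For a random vector in $\mathbb R^n$, $\|v\|_n=(\mathsf E|v|^2/n)^{1/2}$. The symbol $N$ denotes a standard Gaussian scalar or vector, independent of everything else.

## II. Problem Definition and Assumptions

As in [4], let $x$ and $\tilde x$ be the responses to $w_1,w_2,\dots$, from zero initial state, of

$$A(z)=\frac{z^M}{\prod_i(z-p_i)},\qquad \tilde A(z)=\frac{z^M}{\prod_i|p_i|(z-1/p_i^*)}.$$

The following is assumed throughout.

**Assumption 1.** $A$ has real coefficients and $|p_i|>1$ for all $i$. The innovations $(w_k)_{k\in\mathbb Z}$ are real, i.i.d. and of finite variance.

For $D>0$ put

$$R_{x,n}(D)=\inf\Big\{\tfrac1nI(x_1^n;y_1^n):\|x-y\|_n^2\le D\Big\},\qquad R_x(D)=\limsup_nR_{x,n}(D),$$

and likewise for other sources. Whenever we establish (1) or (2), the limit exists.

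The state $s_k=(x_k,\dots,x_{k-M+1})^T$ satisfies $s_k=Fs_{k-1}+bw_k$. Here $F$ is a companion matrix with eigenvalues $p_i$, $b$ is the first unit vector, and $(F,b)$ is controllable. The recursion also has the stationary solution $\bar s_k=-\sum_{j\ge1}F^{-j}bw_{k+j}$. With $\xi_k=b^T\bar s_k$,

$$x_k=\xi_k+b^TF^{k-n}(s_n-\bar s_n),\qquad 1\le k\le n. \tag{3}$$

**Lemma 1.** For any random vectors $\xi',\eta\in\mathbb R^n$ jointly distributed with $\xi_1^n$,

$$I(\xi';\eta)\ge nR_{\xi,n}\big((\|\xi-\xi'\|_n+\|\xi'-\eta\|_n)^2\big). \tag{4}$$

Moreover, $R_{\xi,n}$ and $R_{\tilde x,n}$ both converge to $R_{\tilde x}$, which is convex and continuous on $(0,\infty)$.

*Proof.* Resample $\xi_1^n$ given $\xi'$, conditionally independently of $\eta$. Data processing and the triangle inequality give (4).

By stationarity, $nR_{\xi,n}$ is subadditive, so $R_{\xi,n}$ has a finite convex limit. Since $A(z)=\pm z^M\tilde A(1/z)$, the reversed vector $\pm(\xi_n,\dots,\xi_1)$ has the law of the steady-state output of $\tilde A$. That output differs from $\tilde x_1^n$ by $O(n^{-1/2})$ in $\|\cdot\|_n$. Apply the argument for (4) in both directions. ∎

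**Proposition 1.** $R_x(D)\le R_{\tilde x}(D)+\limsup_n\frac1nI(s_n;s_n+N)\le R_{\tilde x}(D)+\chi$.

*Proof.* Let $\eta$ be the output of a test channel for $\xi_1^n$, and put $y_k=\eta_k+b^TF^{k-n}(s_n+N)$. By (3), $\|x-y\|_n\le\|\xi-\eta\|_n+O(n^{-1/2})$. Also

$$I(x_1^n;y_1^n)\le I(\xi_1^n;\eta)+I(s_n;s_n+N).$$

The covariance of $s_n+N$ is at most a constant times $F^n(F^n)^T$, so the last term is at most $n\chi+O(1)$. ∎

## III. Geometric Interpretation

### A. An Illustrative Example

Let $x_k=px_{k-1}+w_k$ with $w_k=\pm1$. If $p$ is the golden ratio, the words $(+,-,-)$ and $(-,+,+)$ lead to the same state. A decoder that confuses them suffers a brief error and nothing more.

If $p=3/2$, any two distinct words of equal length leave a nonzero residue, which the pole amplifies. Residues from different times reach unit size together, and we will show that they then force the full extra rate $\chi$. For a general pole the residues can be extremely small, so we need to find the scales at which they occur.

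### B. Exchangeable Pairs at a Given Scale

Fix $K>1$ and put $C=\lceil2K\rceil+1$. Given a law $\mu$ on $\mathbb R$ and $r>0$, let $I_a=[ar,(a+1)r)$. Call $I_a$ *light* if $\mu(I_a)\le\mu(I_{a'})$ for some $a'$ with $2\le|a-a'|\le C$.

For $v\in I_a$, define the label $\ell_r(v)$ to be $1+(a\bmod(C+1))$ if $I_a$ is light, and $0$ otherwise. Let $q(\mu,r)=\mu\{\ell_r\ne0\}$. A pair $(v,v^*)$ is *$r$-split* if $r\le|v-v^*|\le(C+1)r$.

**Lemma 2.**

(a) If $2r\le|v-v'|\le2Kr$, then $\ell_r(v)\ne\ell_r(v')$.

(b) Some exchangeable pair with marginals $\mu$ is $r$-split with probability at least $q(\mu,r)/(C+1)$.

*Proof.* (a) The two cell indices differ by a number in $[2,C]$. Hence at least one cell is light, and the indices differ modulo $C+1$.

(b) Give each light cell $I_a$ its smallest admissible partner $a'$, and let $\mu_a=\mu(\cdot\,|I_a)$. Consider the symmetric measure

$$\frac1{2C+2}\sum_{a\text{ light}}\mu(I_a)\,(\mu_a\otimes\mu_{a'}+\mu_{a'}\otimes\mu_a).$$

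It has mass $q(\mu,r)/(C+1)$ and is carried by $r$-split pairs. A cell is the partner of at most $2C$ cells, none heavier than itself, so the marginals are at most $\mu$. Put the remaining mass on the diagonal. ∎

## IV. Entropy Gain due to a Continuous Component

The next lemma shows that rare innovations from a non-atomic law already produce the full entropy gain.

**Lemma 3.** Let $v_k$ be i.i.d. with a compactly supported non-atomic law $\nu$. Let $\beta_k$ be i.i.d. Bernoulli with positive mean, independent of $v$, and put $S_n=\sum_{k=0}^{n-1}F^kb\,\beta_kv_k$. Then

$$h(S_n+N\mid\beta)\ge n\chi-o(n).$$

**Theorem 1.** Under Assumption 1, if the law of $w_1$ is not purely atomic, then (1) holds for every $D>0$.

*Proof.* By Proposition 1, only the lower bound is needed. There is a law $\nu$ as in Lemma 3 such that, for all small $\varepsilon$, the law of $w_k$ has the form $\varepsilon\nu+(1-\varepsilon)\nu'$. Let $\beta_k$ indicate that the component $\nu$ is used. Put $Q=(\beta_k,(1-\beta_k)w_k)_{k\in\mathbb Z}$ and $\xi'=\mathsf E[\xi\mid Q]$. Then $\|\xi-\xi'\|_n=O(\sqrt\varepsilon)$.

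Let $y_1^n$ be the output of a test channel with distortion at most $D$, and put $\hat s_k=(y_k,\dots,y_{k-M+1})^T$. For large $n$, some $m\in[(1-\varepsilon)n,n]$ satisfies $\mathsf E|s_m-\hat s_m|^2\le2MD/\varepsilon$. Define $\eta_k=y_k-b^TF^{k-m}\hat s_m$. By (3),

$$\|\xi-\eta\|_m\le\sqrt{D/(1-\varepsilon)}+o(1).$$

Now $I(x;y)=I(Q;y)+I(w;y\mid Q)$. By (4), the first term is at least $mR_{\xi,m}(D+O(\sqrt\varepsilon))$ for large $n$. The second is at least

$$h(s_m+N\mid Q)-h(s_m+N-\hat s_m)\ge m\chi-o(n).$$

Here Lemma 3 applies because, given $Q$, the state $s_m$ is a translate of $S_m$ with the indices reversed. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

## V. Entropy Gain due to Discrete Innovations

**Assumption 2.** $M=1$, with pole $p$. The support $\mathcal W$ of $w_1$ is finite and has at least two points.

We write $\sigma_i=|p|^{-i}$ for $i\in\mathbb Z$, and take $K=|p|$ in Lemma 2.

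**Definition 1.** The pair $(p,\mathcal W)$ is *overlap-free* if $a\mapsto\sum_{k=1}^Lp^{L-k}a_k$ is injective on $\mathcal W^L$ for every $L$.

In the next two results the letters $w_k\in\mathcal W$ need not be independent. The first says that the entropy of the state cannot be spread thinly over many scales.

**Lemma 4.** For each $\alpha>0$ there is $c=c(\alpha,p,|\mathcal W|)>0$ with the following property. Let $T=\sum_{k=1}^Lp^{L-k}w_k$, and let $W$ be any random element with $H(T\mid W)\ge\alpha L$. Then for at least $cL$ integers $i$ there is a variable $T^*$ such that $(T,T^*)$ is exchangeable given $W$ and is $\sigma_i$-split with probability at least $c$.

In the second, $e_k$ plays the role of the reconstruction error and $U$ that of the reproduction.

**Theorem 2.** Let $(p,\mathcal W)$ be overlap-free. Let $(w_k,e_k)_{k\in\mathbb Z}$ be stationary and ergodic, with $w_k\in\mathcal W$ and $\mathsf Ee_0^2<\infty$. Put $u_k=w_k+pe_{k-1}-e_k$, $U=(u_k)_{k\in\mathbb Z}$, and

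$$h_1=H(w_1\mid U,w_{-\infty}^0),\qquad h_0=H(w_1\mid U,w_{-\infty}^0,e_0).$$

Then either $h_0=0$ or $h_1-h_0=\chi$.

This dichotomy gives the main result.

**Theorem 3.** Let Assumptions 1 and 2 hold.

(a) If $(p,\mathcal W)$ is overlap-free, then (2) holds.

(b) Otherwise there is $c>0$ such that, for all small $D$, $R_x(D)\le H_w-cD\log(1/D)$ and $R_x(D)$ is strictly below the right-hand side of (2).

*Proof.* Denote the right-hand side of (2) by $E(D)$. It is nonincreasing, and it is convex because the expression being minimized is jointly convex in $(D,\theta)$. Also $E\le\min\{H_w,R_{\tilde x}+\chi\}$.

*Upper bound in (a).* Describe the first $(1-\theta)n$ innovations exactly. After subtracting their known response, the remaining samples form a fresh copy of the source. Apply Proposition 1 to it at distortion $D/\theta$.

*Lower bound in (a).* Fix $\lambda>0$ and let

$$\phi=\liminf_n\ \inf_y\Big\{\tfrac1nI(w_1^n;y_1^n)+\lambda\|x-y\|_n^2\Big\}\le H_w.$$

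Take test channels approaching $\phi$ along a subsequence. Put $e_k=x_k-y_k$ for $1\le k\le n$, and $e_k=0$ otherwise. Then $u_k=y_k-py_{k-1}$ for $2\le k\le n$.

Shift $(w,e)$ by an independent time uniform on the integers of $[\sqrt n,n-\sqrt n]$. The second moments are bounded, so a further subsequence converges in law to a stationary process. Its $w$-marginal is the original i.i.d. law.

For fixed $J$ and $k$ away from the endpoints,

$$I(w_{k+1};u_{k-J}^{k+J},w_{k-J}^k,e_k)\le I(w_{k+1};y_1^n,w_1^k),$$

and the right-hand sides sum to at most $I(w_1^n;y_1^n)$. Mutual information is convex in the channel and lower semicontinuous under convergence in law. Letting $n\to\infty$ and then $J\to\infty$, the limit process satisfies

$$H_w-h_0+\lambda\mathsf Ee_0^2\le\phi. \tag{5}$$

The ergodic component is determined by $(w_k,e_k)_{k\le0}$, hence by the variables conditioned on in $h_0$. So $h_0$ is the average of its values on the components. Almost every component has the same i.i.d. $w$-marginal. We may therefore assume that the process in (5) is ergodic.

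If $h_0=0$, then $\phi\ge H_w$. Otherwise $D_*=\mathsf Ee_0^2>0$, and Theorem 2 gives $h_0=h_1-\chi$. Solving the recursion backwards gives $e_k=\xi_k-\eta_k$, where $\eta_k=-\sum_{j\ge1}p^{-j}u_{k+j}$ is a function of $U$. Applying (4) with $\xi'=\mathsf E[\xi_1^n\mid w_1^n]$ yields

$$H_w-h_1=\lim_n\tfrac1nI(w_1^n;U)\ge R_{\tilde x}(D_*).$$

Hence $\phi\ge R_{\tilde x}(D_*)+\chi+\lambda D_*$.

In both cases $\phi\ge\inf_{D'>0}\{E(D')+\lambda D'\}$. Since $E$ is convex and nonincreasing,

$$\liminf_nR_{x,n}(D)\ge\sup_{\lambda>0}\inf_{D'>0}\{E(D')+\lambda(D'-D)\}=E(D).$$

*Part (b).* We have $w_k=\xi_k-p\xi_{k-1}$. A reproduction of $\xi$ at distortion $D$ therefore recovers the letters with average error probability $O(D)$. By Fano's inequality, $R_{\tilde x}(D)\ge H_w-o(1)$ as $D\to0$, locally uniformly in $p$. So $R_{\tilde x}+\chi\ge H_w$ on some interval $(0,D_0]$, and

$$E(D)=H_w+D\inf_{D'\ge D}\frac{R_{\tilde x}(D')+\chi-H_w}{D'}\ \ge\ H_w-\frac{H_w}{D_0}D. \tag{6}$$

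Let $a\ne a'$ be words of length $L$ leading to the same state. Cut $w$ into blocks of length $L$, and independently replace each block equal to $a$ by $a'$ with probability $\delta$. Let $y$ be the response to the modified sequence. It agrees with $x$ at the end of every block, so the distortion is $O(\delta)$. The equivocation per block is at least

$$\delta P(a)\log\frac{P(a')}{\delta P(a)}.$$

Take $\delta$ proportional to $D$ and compare with (6). ∎

## VI. Some Implications

### A. The Range of Validity of the Gaussian Formula

**Corollary 1.** Let Assumptions 1 and 2 hold, with $(p,\mathcal W)$ overlap-free.

(a) If $H_w\le\chi$, then $R_x(D)=H_w$ for all $D>0$.

(b) If $H_w>\chi$, there is $D_c\in(0,\operatorname{Var}\xi_0]$ such that (1) holds exactly when $D\ge D_c$. On $(0,D_c]$ the function $R_x$ is affine, with $R_x(0^+)=H_w$.

*Proof.* Let $\psi(D')$ be the ratio in (6). In case (a), $\psi\ge0$ and $\psi(\infty)=0$. In case (b), $\psi$ is continuous and quasiconvex, tends to $+\infty$ at $0$, and is negative and increasing beyond $\operatorname{Var}\xi_0$. Take $D_c$ to be its smallest minimizer. ∎

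Thus in case (a), no finite distortion allowance saves any rate over lossless coding.

### B. Dependence on the Pole

Let the innovations be equiprobable $\pm1$. Overlaps occur exactly when $p$ is a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. Hence (2) holds for every rational or transcendental $p$ with $|p|>1$.

Let $p_0$ be such a root, with $|p_0|>1$. It is a limit of overlap-free poles, and the bound (6) is uniform near $p_0$. By Theorem 3(b), $p\mapsto R_x(D)$ is discontinuous at $p_0$ for every sufficiently small $D$.

For Pisot numbers $p\in(1,2)$, Garsia [6] proved that $\lim H(x_n)/n<\log p$. Since $I(x_n;x_n+N)\le H(x_n)$, Proposition 1 shows that (1) then fails at every distortion. So the hypothesis of Theorem 1 cannot simply be dropped, even when $H_w>\chi$ and $D$ is large.

## VII. Conclusions

For i.i.d. finite-variance innovations, the gap formula of [1]–[4] needs neither Gaussianity nor a differential entropy: any continuous component suffices. For first-order sources over a finite alphabet, time-sharing with lossless coding is the only possible improvement precisely when there are no overlaps. We have not determined the RDF in the presence of overlaps, for discrete innovations with $M>1$, or for purely atomic laws with infinitely many atoms.

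## Appendix

### A. Proofs of the Remaining Results

The standard facts (F1)–(F5) used here are stated in Appendix B.

#### Proof of Lemma 3

Let $V$ be the set of $t\in\mathbb R^M$ with the following property. For every $\varepsilon>0$ there are $n$ and a coupling of sequences $v,v'$, each i.i.d. with law $\nu$ given $\beta$, such that

$$P\big(|S_n(v')-S_n(v)-t|>\varepsilon\big)<\varepsilon.$$

One may always increase $n$ by appending identical coordinates. Reversing and gluing couplings shows that $V$ is a closed subgroup, and shifting the indices gives $FV\subset V$. Let $V_0$ be the largest linear subspace of $V$. Then $FV_0=V_0$. The closed group $V\cap V_0^\perp$ contains no line, so it is discrete.

*Step 1: $V=\mathbb R^M$.* Suppose not, and let $\pi$ be the orthogonal projection onto $V_0^\perp$. Controllability gives $\pi b\ne0$. The map induced by $F$ on $\mathbb R^M/V_0$ is expanding. Hence $a_k=|\pi F^kb|\to\infty$, and $a_{k+1}\le Ka_k$ with $K=\|F\|$. Fix $\delta>0$ and put $r_k=\delta/a_k$.

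Every distance in $(0,2r_{k_0})$ belongs to $[2r_k,2Kr_k]$ for some $k>k_0$. By Lemma 2(a), the points with $\ell_{r_k}=0$ for all $k\ge k_0$ form a separated set, which is $\nu$-null. The Borel–Cantelli lemma then forces $\sum_kq(\nu,r_k)=\infty$.

Take independent pairs $(v_k,v_k^*)$ from Lemma 2(b) at the scales $r_k$, and put $d_k=\beta_k(v_k^*-v_k)\pi F^kb$. Then

$$\sum_kP\big(\delta\le|d_k|\le(C+1)\delta\big)=\infty.$$

By compactness, this annulus contains a point $t\in V_0^\perp$ such that $\sum_kP(|d_k-t|<\varepsilon')=\infty$ for every $\varepsilon'>0$.

Given $\varepsilon\in(0,\delta)$, choose $J$ so that simple random walk hits $+1$ within $J$ steps with probability above $1-\varepsilon$. Call $k$ *eligible* if $d_k$ is within $\varepsilon/J$ of $t$ or $-t$. Choose $n_0$ so that, with probability above $1-\varepsilon$, at least $J$ indices below $n_0$ are eligible.

Condition on $\beta$ and the unordered pairs. Eligibility is then determined, and the signs at eligible indices are independent and fair. Set $v'_k=v_k^*$ at successive eligible indices below $n_0$, stopping when the signs sum to $+1$ or after $J$ swaps. Set $v'_k=v_k$ at the other indices below $n_0$. Each decision depends only on earlier signs, so $v'$ has the required law. With probability above $1-2\varepsilon$,

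$$\big|\pi\big(S_{n_0}(v')-S_{n_0}(v)\big)-t\big|\le\varepsilon.$$

The remaining component of the difference is a bounded random vector in $V_0$. Round it to a finite $\varepsilon$-net in $V_0$. Since $F^{-n_0}V_0=V_0\subset V$, each net point can be cancelled, up to $\varepsilon$ and with probability above $1-\varepsilon$, by a coupling of the coordinates $k\ge n_0$.

Hence $t\in V\cap V_0^\perp$. As $\delta$ was arbitrary, this contradicts discreteness.

*Step 2: entropy growth.* Fix $\sigma>0$. By Step 1, the expected total variation distance between the law of $S_n+\sigma N$ given $\beta$ and any fixed translate of it tends to zero.

Write $N=(N_1+N_2)/\sqrt2$ with independent standard Gaussians, and apply this statement with $\sigma/\sqrt2$. It shows that each $N_i$ is asymptotically independent of $(\beta,S_n+\sigma N)$ in total variation. Truncating $N_i$ gives $\mathsf E[N\mid\beta,S_n+\sigma N]\to0$ in $L^2$. By (F1) and dominated convergence, with $\tau=1/\|F\|$,

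$$h(S_n+N\mid\beta)-h(S_n+\tau N\mid\beta)\to0.$$

Finally, $S_{n+1}$ is $F$ times a copy of $S_n$, plus an independent term. Therefore

$$h(S_{n+1}+N\mid\beta)\ge\chi+h(S_n+F^{-1}N\mid\beta)\ge\chi+h(S_n+\tau N\mid\beta).$$

Summing over $n$ proves the lemma. ∎

#### Proof of Lemma 4

Apply Lemma 2 to the conditional law $\mu_W$ of $T$, and put $q_i=\mathsf E\,q(\mu_W,\sigma_i)$. By part (a), $W$ and the labels $\ell_{\sigma_i}(T)$, $i\in\mathbb Z$, determine $T$. Hence

$$\alpha L\le\sum_i\varphi(q_i),\qquad\varphi(q)=q\log\frac{\mathrm e(C+1)}q, \tag{7}$$

where $\varphi$ is increasing on $[0,1]$.

Let $S$ be a sum of $k$ independent copies of $T$. A sum of $k$ letters takes at most $(k+1)^{|\mathcal W|}$ values, so

$$H(S)\le L|\mathcal W|\log(k+1).$$

Suppose $q_i\ge1/k$. Realize the $k$ copies as the first members of independent exchangeable pairs from Lemma 2(b). With probability at least $1-\mathrm e^{-1/(C+1)}$, one of the pairs is $\sigma_i$-split.

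Reveal all the unordered pairs, and all the copies except the one in the first split pair. On the event above, $S$ is then uniform on two points at a distance in $[\sigma_i,(C+1)\sigma_i]$. Side information cannot increase the minimum mean-square error. So

$$\mathsf E\operatorname{Var}(N\mid S+\sigma N)\ge c_1(p)>0\qquad\text{for }\sigma\in[\sigma_{i+1},\sigma_i].$$

These intervals have disjoint interiors and logarithmic length $\chi$. By (F2),

$$\#\{i:q_i\ge1/k\}\le C_1L\log(k+1),$$

where $C_1$ depends only on $p$ and $|\mathcal W|$.

The indices with $q_i<2^{-a_0}$ thus contribute at most

$$C_1L\sum_{a\ge a_0}\log(2^{a+1}+1)\,\varphi(2^{-a})$$

to (7). This is at most $\alpha L/2$ for a large $a_0$ independent of $L$. Hence at least $\alpha L/(2\varphi(1))$ indices have $q_i\ge2^{-a_0}$. For these, Lemma 2(b) supplies $T^*$. ∎

#### Proof of Theorem 2

Put $\Gamma=h_1-h_0$, and let $\mathcal F_k$ be generated by $(U,w_{-\infty}^k,e_0)$. Let $B$ be an independent Brownian motion and $Z_j=e_0+B(\sigma_j^2)$. We use two observations repeatedly:

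- $e_L-p^Le_0$ is a function of $(U,w_1^L)$.
- $e_L=\sum_{j\ge1}p^{-j}(u_{L+j}-w_{L+j})$ is a function of $(U,w_{L+1}^\infty)$.

*Step 1: entropy estimates.* The chain rule, in both directions of time, gives

$$H(w_1^L\mid U)=Lh_1+o(L),\quad H(w_1^L\mid U,e_L)\ge Lh_1,\quad H(w_1^L\mid U,e_0)\ge Lh_0. \tag{8}$$

By stationarity,

$$H(w_k\mid U,w_1^{k-1},Z_L)=H(w_1\mid U,w_{2-k}^0,Z_{L-k+1}).$$

By martingale convergence this tends to $h_0$ as $k$ and $L-k$ both grow. Hence

$$H(w_1^L\mid U,Z_L)=Lh_0+o(L). \tag{9}$$

Let $g(j)=I(e_0;Z_j\mid U)$ and $C_2=\frac12\log(1+\mathsf Ee_0^2)$. We have

$$g(L)=I(w_1^L;Z_L\mid U)+I(e_L;e_L+N\mid U,w_1^L),$$

and the last term lies in $[0,C_2]$. Thus $g(L)/L\to\Gamma$. The Gaussian bound $g(L)\le L\chi+C_2$ gives $\Gamma\le\chi$.

Expanding $g(j)$ at time $0$ and $g(j-1)$ at time $1$, conditioning on $w_1$ in both, gives

$$g(j)-g(j-1)=I(w_1;e_0+\sigma_jN\mid U)-I(w_1;e_1+\sigma_{j-1}N\mid U).$$

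Both terms are bounded and monotone in $j$. The increments therefore converge, and necessarily

$$g(j)-g(j-1)\to\Gamma. \tag{10}$$

*Step 2: uniformity across scales.* Let $\Delta_{j,m}$ be the information density between $Z_{j+m}$ and $(e_0,w)$, given $(U,Z_j)$. We claim that

$$\limsup_{j\to\infty}\mathsf E|\Delta_{j,m}-m\Gamma|=o(m)\qquad(m\to\infty). \tag{11}$$

Put $\omega=w_{j+1}^{j+m}$ and

$$\iota=\log\frac{P(\omega\mid\mathcal F_j)}{P(\omega\mid U)},\qquad\Theta=\log\frac{P(\omega\mid U,w_1^j,Z_j,Z_{j+m})}{P(\omega\mid U,w_1^j,Z_j)}.$$

The law of $\iota$ does not depend on $j$. The logarithm of its numerator is an ergodic sum, and (F5) applies to its denominator. So $\mathsf E|\iota-m\Gamma|=o(m)$.

Given $(U,w_1^j)$, the variables $Z_j$ and $Z_{j+m}$ are equivalent to observations of $e_j$ with noise variances $1$ and $\sigma_m^2$. By (9), uniformly in $j$,

$$\mathsf E\Theta\ge(mh_1-C_2)-H(w_1^m\mid U,Z_m)=m\Gamma-o(m).$$

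Each of $\Delta_{j,m}$ and $\iota$ equals $\Theta$ plus two further conditional information densities:

- For $\Delta_{j,m}$, reveal $w_1^j$, then $\omega$, then the rest of $(e_0,w)$.
- For $\iota$, reveal $(w_1^j,Z_j)$, then $Z_{j+m}$, then $\mathcal F_j$ and $B$.

By (F4),

$$\mathsf E|\Delta_{j,m}-\iota|\le\mathsf E\Delta_{j,m}+\mathsf E\iota-2\mathsf E\Theta+8.$$

By (10), $\mathsf E\Delta_{j,m}=g(j+m)-g(j)\to m\Gamma$. This proves (11).

*Step 3: the local shape near $e_L$ is inherited from $e_0$.* For $0<\sigma\le1$ define

$$\begin{aligned}\hat N_1&=\mathsf E[N\mid U,\,e_L+\sigma N],\\ \hat N_2&=\mathsf E[N\mid U,w_1^L,\,e_L+\sigma N]=\mathsf E[N\mid U,w_1^L,\,e_0+p^{-L}\sigma N],\\ \hat N_3&=\mathsf E[N\mid U,\,e_0+p^{-L}\sigma N].\end{aligned}$$

By (F1), (8) and (9),

$$\int_0^1\mathsf E(\hat N_1-\hat N_2)^2\frac{d\sigma}\sigma\le I(w_1^L;e_L\mid U)=o(L),$$

$$\int_0^1\mathsf E(\hat N_2-\hat N_3)^2\frac{d\sigma}\sigma\le H(w_1^L\mid U,Z_L)-H(w_1^L\mid U,e_0)=o(L).$$

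So $\epsilon_L(\sigma)=\mathsf E(\hat N_1-\hat N_3)^2$ satisfies

$$\int_0^1\epsilon_L(\sigma)\frac{d\sigma}\sigma=o(L). \tag{12}$$

*Step 4: choosing a scale.* Assume $h_0>0$, and let $T$ be as in Lemma 4. Since there are no overlaps, (8) gives $H(T\mid U,e_0)\ge Lh_0$. Also $e_L-T$ is a function of $(U,e_0)$.

Lemma 4 therefore provides at least $cL$ indices $i$, each with a variable $e_L^*=e_L+t$ such that:

- $(U,e_0,e_L^*)$ has the same law as $(U,e_0,e_L)$;
- the event $G=\{\sigma_i\le|t|\le(C+1)\sigma_i\}$ has probability at least $c$.

We construct these variables independently of all Gaussian noises. Since $\mathsf Et^2\le4\mathsf Ee_0^2$, the indices are bounded below uniformly in $L$. For large $L$, at least $cL/2$ of them exceed $cL/3$.

Fix $m$ and attach to $i$ the window $\Omega_i=[\sigma_{i-m},\sigma_{i-2m}]$. Each $\sigma$ lies in at most $m+1$ windows. By (12), we can choose $i=i(L)\to\infty$ so that

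$$\int_{\Omega_i}\epsilon_L(\sigma)\frac{d\sigma}\sigma\to0. \tag{13}$$

*Step 5: the entropy gain on $G$ is full.* Let $f_\sigma$ be the density of $e_L+\sigma N$ given $U$, and let $\rho_\sigma=(\log f_\sigma)'$. By (F3), $\hat N_1=-\sigma\rho_\sigma(e_L+\sigma N)$. The variable $\hat N_3$ depends only on $(U,e_0,N)$, so it approximates $-\sigma\rho_\sigma(e_L^*+\sigma N)$ equally well. For $\sigma\in\Omega_i$ we have $\sigma/|t|\le|p|^{2m}$ on $G$, and hence

$$\left|\mathsf E\Big[1_G\,\sigma^2\,\frac{\rho_\sigma(e_L+t+\sigma N)-\rho_\sigma(e_L+\sigma N)}t\Big]\right|\le2|p|^{2m}\sqrt{\epsilon_L(\sigma)}.$$

The difference quotient is the average of $\rho'_\sigma(e_L+at+\sigma N)$ over $a\in[0,1]$. On $G$ we have $|at|/\sigma\le(C+1)|p|^{-m}$. The Gaussian likelihood ratio for this shift is therefore within $O(|p|^{-m})$ of $1$ in $L^2$. By (F3), $\sigma^2\rho'_\sigma(e_L+\sigma N)$ has $L^2$ norm at most $3$. The Cauchy–Schwarz inequality gives

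$$\big|\mathsf E[1_G\,\sigma^2\rho'_\sigma(e_L+\sigma N)]\big|\le2|p|^{2m}\sqrt{\epsilon_L(\sigma)}+O(|p|^{-m}). \tag{14}$$

Let $j=i-2m$, and let $\Delta$ be $\Delta_{j,m}$ formed with $e_L$ in place of $e_0$. Write $Z'_j,Z'_{j+m}$ for the corresponding observations and $\gamma_\sigma$ for the $\mathcal N(0,\sigma^2)$ density. Then

$$\Delta=\log\frac{\gamma_{\sigma_{j+m}}(Z'_{j+m}-e_L)}{\gamma_{\sigma_j}(Z'_j-e_L)}+\log\frac{f_{\sigma_j}(Z'_j)}{f_{\sigma_{j+m}}(Z'_{j+m})}.$$

Average over the noise, which is independent of $(G,U,e_L)$. The first term contributes $m\chi$, and (F3) applies to the second. This gives

$$\mathsf E[1_G\Delta]\ge P(G)\,m\chi+2\int_{\Omega_i}\mathsf E[1_G\,\sigma^2\rho'_\sigma(e_L+\sigma N)]\frac{d\sigma}\sigma.$$

On the other hand, $\mathsf E[1_G\Delta]\le P(G)\,m\Gamma+\mathsf E|\Delta-m\Gamma|$. Let $L\to\infty$ and use (11), (13) and (14):

$$c\,m(\chi-\Gamma)\le o(m)+O(m|p|^{-m}).$$

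The constant $c$ does not depend on $m$. Hence $\Gamma=\chi$. ∎

### B. Technical Facts

Let $X$ have finite variance, let $U$ be arbitrary, and put $X_\sigma=X+\sigma N$.

**(F1)** De Bruijn's identity (see [14]), valid also for vectors, states that

$$\sigma\frac d{d\sigma}h(X_\sigma\mid U)=\mathsf E\big|\mathsf E[N\mid U,X_\sigma]\big|^2.$$

Subtracting two instances gives, for finitely-valued $Y$,

$$-\sigma\frac d{d\sigma}I(Y;X_\sigma\mid U)=\mathsf E\big(\mathsf E[N\mid U,Y,X_\sigma]-\mathsf E[N\mid U,X_\sigma]\big)^2.$$

**(F2)** For finitely-valued $X$, the I-MMSE relation [14] gives

$$H(X)=\int_0^\infty\mathsf E\operatorname{Var}(N\mid X_\sigma)\,\frac{d\sigma}\sigma.$$

**(F3)** Let $f_\sigma$ be the density of $X_\sigma$ given $U$, and $\rho_\sigma=(\log f_\sigma)'$. Differentiating the Gaussian mixture gives

$$\sigma\rho_\sigma(X_\sigma)=-\mathsf E[N\mid U,X_\sigma],\qquad\sigma^2\rho_\sigma'(X_\sigma)=\operatorname{Var}(N\mid U,X_\sigma)-1.$$

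For fixed $v$, the heat equation for $f_\sigma$ and $\gamma_\sigma$ gives

$$\sigma\frac d{d\sigma}\mathsf E_N\log f_\sigma(v+\sigma N)=\sigma^2\,\mathsf E_N\big[(2\rho'_\sigma+\rho_\sigma^2)(v+\sigma N)\big].$$

Differentiation under the expectation is justified because $\log f_\sigma$ and its derivatives grow at most polynomially, locally uniformly in $\sigma$.

**(F4)** Every conditional information density $\iota$ satisfies $\mathsf E\exp(-\iota)\le1$, and therefore $\mathsf E|\iota|\le\mathsf E\iota+2$.

**(F5)** The conditional Shannon–McMillan theorem [15]: if $(w_k,u_k)_{k\in\mathbb Z}$ is stationary and ergodic and $w_k$ is finitely-valued, then $-\frac1m\log P(w_1^m\mid U)\to H(w_1\mid U,w_{-\infty}^0)$ in $L^1$, where $U=(u_k)_{k\in\mathbb Z}$.
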